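# A spectral trichotomy for sampled control problems with semi-continuous inputs of fixed direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless convexification solves certain mixed-integer optimal control problems in continuous time, but the relaxation is inexact once the input is held constant on a grid. This paper classifies the complexity of the sampled problem as the number $N$ of grid nodes grows. The state matrix $A$ and the horizon are fixed, there are no path constraints, and the terminal tolerance is given in binary. At most $K$ of $M$ inputs are active, and each has a fixed direction and a magnitude in $\{0\}\cup[\rho_1,\rho_2]$ with $\rho_1<\rho_2$. The input vectors range over a compact family that passes the normality test of lossless convexification. If $A$ is nilpotent, the problem is solvable in polynomial time. If $A$ is nonsingular, every reachable state is reachable with $N^{o(1)}$ switchings, so the problem is not NP-hard unless the exponential time hypothesis fails. For every other $A$ that admits normal inputs, some such family makes the problem NP-complete. Sampled minimum-time control is also shown to be NP-hard for one explicit plant, with two states and three inputs, whose continuous-time relaxation is lossless.

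## 1 Introduction

This paper asks whether a mixed-integer control problem that can be losslessly convexified remains tractable after sampling.

**Definition 1.** An input is *semi-continuous* if its magnitude lies in $\{0\}\cup[\rho_1,\rho_2]$, where $0<\rho_1\le\rho_2$. A control is *sampled* if it is constant on each of $N$ equal subintervals of the horizon, called *nodes*.

Lossless convexification was developed for inputs with a lower norm bound [2,3]. Malyuta, Szmuk and Açıkmeşe [1] extended it to $M$ semi-continuous inputs of which at most $K$ are active, and further extensions appear in [4,5]. The conclusion drawn in [1] is that a class of NP-hard problems has polynomial complexity. The theorem of [1], however, concerns continuous time, while the mixed-integer program used there for comparison is a sampled one.

On a grid, the relaxed solution can violate the non-convex constraints. Under controllability-type assumptions, the number of violating nodes is bounded in terms of the state dimension [6,7]. Rounding gives an admissible control with a state error of order $1/N$ [8]. These results do not solve the sampled problem itself.

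Known hardness results for discretized integer control encode an instance in constraints on the switching times [9], or in the costs and the set of control values [10]. A time-invariant plant of fixed dimension has no such freedom, since the effect of an input at every node is sampled from one analytic curve.

The main contribution is a classification by the spectrum of $A$, for inputs of fixed direction that pass the normality test of [1] and have $\rho_1<\rho_2$.

- If all eigenvalues are zero, the sampled problem is solvable in polynomial time.
- If no eigenvalue is zero, it is solvable by $2^{N^{o(1)}}$ linear programs.
- If both kinds occur, it is NP-complete for a suitable family of input vectors.

The second case rests on a sampled counterpart of the classical theorem that extremal controls of normal systems switch finitely often [11]. Its proof combines the moment cancellation familiar from one-bit quantization [12] with the principle that iterated sums of dense sets contain long progressions [13]. The third case uses the classical encoding of tilings by polynomials [14]. There an integrator forces every active input to full magnitude, and a second mode checks a tiling.

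Section 2 defines the problem and Section 3 states the results. Section 4 lists the published theorems that are used, and Section 5 proves the classification. Section 6 treats a two-state plant and the docking dynamics of [1]. Section 7 lists open questions and Section 8 concludes.

*Notation:* sets are calligraphic. A vector $b$ is *cyclic* if the pair $(A,b)$ is controllable. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They never depend on $N$, on the instance or on the control.

## 2 Problem Statement

Consider the problem of [1] with ray pointing sets and a zero-order hold.

**Problem $\mathcal S$.** Find a sampled control $(\sigma,\gamma)$ on $[0,t_f]$ such that

$$
\begin{aligned}
&\dot x=Ax+\textstyle\sum_{i=1}^M\sigma_i b_i+w,\qquad x(0)=x_0,\qquad x(t_f)\in\mathcal T,\\
&\gamma_i\rho_1\le\sigma_i\le\gamma_i\rho_2,\qquad \gamma_i\in\{0,1\},\qquad \textstyle\sum_{i=1}^M\gamma_i\le K .
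\end{aligned}
$$

Here $x\in\mathbb R^n$ and $\mathcal T$ is a polyhedron. A bound on a linear terminal cost can be one of the inequalities of $\mathcal T$, so optimization follows by bisection. The matrix $B=[b_1\cdots b_M]$ is the *layout*, and the sequence of values of $\gamma$ is the *schedule*. A sampled control is *admissible* if it satisfies the second line.

The rational data $A,t_f,M,K,\rho_1,\rho_2$ and a compact set $\mathcal B$ of layouts are **fixed**. An **instance** consists of $N$ in unary, together with rational $B\in\mathcal B$, $x_0$, $w$, $\mathcal T$ and $\varepsilon>0$ in binary.

An algorithm must answer "yes" if Problem $\mathcal S$ is feasible. It must answer "no" if no admissible control ends within $\varepsilon$ of $\mathcal T$ in the maximum norm. The gap accounts for the irrationality of the matrix exponential. All complexity statements refer to this promise problem.

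**Assumption 1.** The magnitude bounds satisfy $\rho_1<\rho_2$.

Let $h=t_f/N$, $E=e^{Ah}$ and $\Phi=h^{-1}\int_0^he^{As}\,ds=I+O(h)$. Number the nodes $k=0,\dots,N-1$ *backward* from $t_f$, and let $\sigma^k\in\mathbb R^M$ be the input at node $k$. Then

$$
x(t_f)=x_{\rm free}+h\Phi z,\qquad z=\sum_{k=0}^{N-1}E^kB\sigma^k, \tag{1}
$$

where $x_{\rm free}$ does not depend on the control. Let $\mathcal R$ be the set of values of $z$ attained by admissible controls. A *switching* is an index $k$ with $\sigma^k\ne\sigma^{k+1}$.

## 3 Complexity of the Sampled Problem

For a vector $\lambda$, define the *gain* of input $i$ at time-to-go $s$ by

$$
\Gamma_i(s)=\lambda^{\mathsf T}e^{As}b_i .
$$

In continuous time, an extremal control activates the inputs with the largest positive gains. The following condition excludes persistent ties.

**Condition 1 (Normality).** For every $B\in\mathcal B$, the vectors $b_i$ and $b_i-b_j$ with $i\ne j$ are cyclic.

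This is the algebraic test of [1, Section 3.1] for Conditions 1–3 of that paper. Its remaining condition concerns only the cost and the terminal constraint.

**Theorem 1.**

(a) If $A$ is nilpotent, Problem $\mathcal S$ is solvable in polynomial time.

(b) Suppose that $A$ is nonsingular and that Assumption 1 and Condition 1 hold. For every $\eta>0$, Problem $\mathcal S$ is solvable in time $2^{N^\eta}$ times a polynomial in the instance size.

(c) Suppose that $A$ is singular, is not nilpotent and has a cyclic vector. Let $M=3$ and $K=1$, and let $t_f>0$ and $0<\rho_1\le\rho_2$ be any rationals. There is a layout $B^0$ such that every sufficiently small closed box $\mathcal B$ centered at $B^0$ satisfies Condition 1 and makes Problem $\mathcal S$ NP-complete.

(d) If $\rho_1=\rho_2$, the conclusion of (c) holds with $M=2$ and $K=1$ for every non-nilpotent $A$ that has a cyclic vector.

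Part (b) follows from a structural result.

**Theorem 2.** Suppose that $A$ is nonsingular and that Assumption 1 and Condition 1 hold. For every $\eta>0$ there is an $N_0$ such that, for $N\ge N_0$ and $B\in\mathcal B$, every point of $\mathcal R$ is attained by an admissible control with at most $N^\eta$ switchings.

In Theorem 1(c) the layout varies slightly with the instance. When the final time is free, one layout suffices.

**Theorem 3.** Fix $K=1$, rationals $0<\rho_1\le\rho_2$, and the plant

$$
\dot x_1=\sigma_1+2\sigma_2+3\sigma_3,\qquad \dot x_2=-x_2+4\sigma_1+3\sigma_2+\sigma_3,\qquad x(0)=0. \tag{2}
$$

Given $N$, $\varepsilon$, a square $\mathcal T$ of half-width $\varepsilon$ and $\bar t\in[2,3]$, it is NP-hard to decide, with tolerance $\varepsilon$, whether Problem $\mathcal S$ is feasible for some $t_f\le\bar t$.

### 3.1 Discussion of the Assumptions and Special Cases

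The exponential time hypothesis [15] rules out NP-hardness in cases (a) and (b). Under that hypothesis and Assumption 1, a matrix $A$ with a cyclic vector therefore admits an NP-hard normal family **if and only if it is singular and not nilpotent**.

Both hypotheses of (b) are needed. By (d), even the scalar case $A=-1$ is hard without Assumption 1. Remark 1 gives a hard nonsingular case without Condition 1.

Plant (2) is normal, and minimum-time control to a fixed state satisfies the fourth condition of [1]. For $\rho_1<\rho_2$ its continuous-time relaxation is thus lossless by [1]. Theorem 3 does not contradict that result. It shows that polynomial complexity does not transfer to the sampled program unless $\mathrm P=\mathrm{NP}$.

As with Subset Sum, the hard instances involve long numbers. Their tolerance has polynomially many bits and is exponentially small.

## 4 Results from Number Theory and Tiling

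For a fixed integer $J\ge1$, write $v(k)=(1,k,\dots,k^J)$, with coordinates indexed from $0$, and put $\kappa=J(J+1)/2$.

**Theorem 4 (Vinogradov's mean value theorem [16,17]).** There are $s_0$ and $C$, depending only on $J$, such that

$$
v(k_1)+\dots+v(k_{s_0})=v(k_1')+\dots+v(k_{s_0}')
$$

has at most $C\ell^{2s_0-\kappa}$ solutions in $\{0,\dots,\ell-1\}$.

**Theorem 5 (a consequence of Kneser's theorem [18]).** Suppose that a subset of a finite abelian group contains $0$, generates the group and has density at least $\delta$. Then its $t$-fold sumset is the whole group for $t\ge2/\delta$.

**Theorem 6 (Beauquier, Nivat, Rémila and Robson [19]).** Fix $r\in\{2,3\}$. It is NP-complete to decide whether a finite figure of grid cells can be tiled by horizontal bars of length 3 and vertical bars of length $r$.

**Theorem 7 (a weak form of the main theorem of Nesterenko and Waldschmidt [20]).** There is an absolute constant $C$ with the following property. Let $\beta$ and $\xi$ be algebraic with $0<|\beta|\le1$. Suppose that they generate a field of degree at most $D$ and have absolute logarithmic heights at most $H$, where $D,H\ge2$. Then $|e^\beta-\xi|\ge\exp(-CD^4H^2)$.

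## 5 Classification Proof

For a fixed schedule, $x(t_f)$ is affine in the active magnitudes. Its coefficients can be approximated in polynomial time so that the state error is at most $\varepsilon/2$. One linear program then tests the schedule. In particular, Problem $\mathcal S$ is in NP.

### 5.1 Nilpotent Plants

**Proof of Theorem 1(a).** Fix a schedule and a terminal state. The magnitudes that produce this state form a polytope, given by a box and $n$ equations. At a vertex, at most $n$ active entries $\sigma_i^k$ lie outside $\{\rho_1,\rho_2\}$. Enumerate the polynomially many choices of positions for these free entries.

Since $E^k=\sum_{r<n}(kh)^rA^r/r!$, the other entries affect (1) only through the integers

$$
\sum_{k:\ \sigma^k_i=\rho_j}k^r,\qquad i\le M,\quad j\in\{1,2\},\quad r<n.
$$

These are $2Mn$ counters, each at most $N^n$. Dynamic programming over $k$ lists their attainable values in polynomial time, with the free entries counted as active. Each value leaves one linear program in the free entries. ∎

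### 5.2 Nonsingular Plants

The proof shows that a control with many switchings ends in the interior of $\mathcal R$. The first lemma says that interleaved sets of nodes can realize prescribed moments exactly. For $m\in\mathbb R^{J+1}$, let $\|m\|_\ell=\max_r|m_r|/\ell^r$.

**Lemma 1.** Given $J$, $Q$ and $\delta>0$, there are positive integers $q,t,\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let $\mathcal Y,\mathcal U\subseteq\{0,\dots,\ell-1\}$ be disjoint with $|\mathcal Y|\ge\delta\ell$. Suppose that $J+1$ subintervals of $[0,\ell)$, at mutual distance at least $\ell/Q$, each contain at least $t$ elements of $\mathcal Y$ and $t$ elements of $\mathcal U$. Then every $m\in q\mathbb Z^{J+1}$ with $\|m\|_\ell\le1$ can be written as

$$
m=\sum_{k\in\mathcal Y'}v(k)-\sum_{k\in\mathcal U'}v(k),
$$

where $\mathcal Y'\subseteq\mathcal Y$, $\mathcal U'\subseteq\mathcal U$ and $|\mathcal Y'|+|\mathcal U'|\le t$.

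**Proof.** Here "bounded" means bounded in terms of $J$, $Q$ and $\delta$.

*Step 1: sums with many representations.* By Theorem 4 and the Cauchy–Schwarz inequality, a vector has $O(\ell^{2s_0-\kappa})$ representations as an ordered sum of $2s_0$ vectors $v(k)$. Put $s=2s_0+2$. A vector then has $O(\ell^{s-\kappa})$ representations with $s$ terms. Only $O(\ell^{s-1-\kappa})$ of them repeat an index or use one prescribed index.

There are at least $\delta^s\ell^s$ tuples in $\mathcal Y^s$. Their sums lie in $\{s\}\times\prod_{r=1}^J[0,s\ell^r)$, which has $s^J\ell^\kappa$ lattice points. Let $\mathcal P$ be the set of sums that arise from at least $\delta^s\ell^{s-\kappa}/(2s^J)$ tuples. These sums account for at least half of the tuples, so $|\mathcal P|\ge c\ell^\kappa$.

For large $\ell$, representations can now be chosen greedily. Any sum of boundedly many elements of $\mathcal P$, with repetitions allowed, is a sum of $v(k)$ over *distinct* $k\in\mathcal Y$ that avoid any prescribed set of bounded size.

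*Step 2: a box of exact sums.* For each $r=1,\dots,J$, some line parallel to axis $r$ contains at least $c\ell^r$ points of $\mathcal P$. Translate their $r$-th coordinates to a set $\mathcal P_r$ with minimum $0$ and maximum $L_r\le s\ell^r$. Its greatest common divisor $g_r\le L_r/(|\mathcal P_r|-1)$ is bounded.

By Theorem 5, the $t_1$-fold sumset of $\mathcal P_r$ covers $g_r\mathbb Z/L_r\mathbb Z$ for a bounded $t_1$. Since $0,L_r\in\mathcal P_r$, the $(t_1+t_2)$-fold sumset contains every multiple of $g_r$ in $[t_1L_r,t_2L_r]$.

Let $q$ be a common multiple of all possible values of $g_r$. Take $t_2$ large and add the contributions of the $J$ axes. This gives a vector $m^*$ with bounded $\|m^*\|_\ell$ such that $m^*+f$ is a sum of boundedly many elements of $\mathcal P$ whenever

$$
f\in q\mathbb Z^{J+1},\qquad f_0=0,\qquad\|f\|_\ell\le2q(J+1). \tag{3}
$$

By adding $q-1$ further copies of the sum for $f=0$, we may assume that $m^*\in q\mathbb Z^{J+1}$.

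*Step 3: cancelling $m^*$.* In each subinterval, form $t_3$ disjoint blocks from $\mathcal Y$ and $t_3$ from $\mathcal U$, each consisting of $q$ elements that are congruent modulo $q$. Also set aside $J+1$ spare blocks of each kind. This is possible if $t$ is large in terms of $t_3$ and $q$.

Assign to a block the vector $\pm\sum v(k)$, with the plus sign for $\mathcal Y$. This vector lies in $q\mathbb Z^{J+1}$, has norm $q$ and has zeroth coordinate $\pm q$.

A linear functional of dual norm 1 sends $v(k)$ to $p(k/\ell)$, where $p$ has degree at most $J$ and the absolute values of its coefficients sum to 1. By Lagrange interpolation, $|p(\cdot/\ell)|\ge c$ throughout one of the $J+1$ subintervals. Its sign is constant there, so the functional is at least $cq$ on $t_3$ of the block vectors.

By separation, for a large bounded $t_3$ the vector $m-m^*$ is therefore a combination of non-spare block vectors with coefficients in $[0,1]$. A vertex solution has at most $J+1$ fractional coefficients. Round them down. The residual lies in $q\mathbb Z^{J+1}$ and has norm at most $q(J+1)$.

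At most $J+1$ spare blocks cancel the zeroth coordinate of the residual, leaving a vector $f$ that satisfies (3). Finally, represent $m^*+f$ by distinct elements of $\mathcal Y$ outside the blocks. The total number of elements used is bounded. ∎

**Lemma 2.** Under Condition 1 there are $c,\delta_0>0$ with the following property. Let $h\le1$, $B\in\mathcal B$ and $\|\lambda\|=1$. Among any $n$ points of $[0,t_f]$ with mutual distances in $[h,\delta_0]$, each gain has modulus at least $ch^{n-1}$ at some point.

**Proof.** By cyclicity and compactness, $\max_{r<n}|\Gamma_i^{(r)}(s)|\ge c$ on $[0,t_f]$, and the derivatives up to order $n$ are bounded. For small $\delta_0$, some derivative of order $r<n$ thus has modulus at least $c/2$ on the interval spanned by the points. The divided difference on $r+1$ of the points then has modulus at least $c/(2\,r!)$. It is also at most $(2/h)^r$ times the largest value of $|\Gamma_i|$ at the points. ∎

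**Lemma 3.** Under the hypotheses of Theorem 2, let $0<\eta<1/4$ and let $N$ be large. An admissible control with at least $N^{4\eta}$ switchings has its value $z$ in the interior of $\mathcal R$.

**Proof.** Call an admissible vector in $\{0,\rho_1,\rho_2\}^M$ a *letter*. Suppose that one input lies strictly between $\rho_1$ and $\rho_2$ at $n$ nodes within time $\delta_0$ of each other. By Lemma 2 the corresponding vectors $E^kb_i$ span $\mathbb R^n$, so $z$ is interior. We may therefore assume that all but $O(1)$ nodes carry letters.

Fix the integers

$$
j=\lceil4n/\eta\rceil,\qquad J=\lceil j/\eta\rceil,\qquad J'=2\cdot9^M(J+1),\qquad Q\ge (J')^{1/\eta}.
$$

*Step 1: two interleaved letters.* Cover the nodes by $O(N^\eta)$ intervals of nodes, called roots, whose common length is a power of $Q$ and at most $N^{1-\eta}$. Subdivide each root repeatedly into $Q$ equal children. Call an interval *heavy* if it contains at least $N^\eta$ switchings.

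Suppose that every interval has fewer than $J'$ heavy children. Each root then contains at most $(J')^{\log_QN}\le N^\eta$ heavy intervals. Every switching lies in a non-heavy root or in a non-heavy child of a heavy interval. There would thus be only $O(N^{3\eta})$ switchings.

Hence some interval $[k_0,k_0+\ell)$, with $N^\eta\le\ell\le N^{1-\eta}$, has $J'$ heavy children. In each of them, the most frequent letter $y$ occurs at least $c\ell$ times, and another letter $u$ occurs at least $cN^\eta$ times. At least $2(J+1)$ children share the same pair $(y,u)$. Keeping every second one leaves $J+1$ children at mutual distance at least $\ell/Q$.

In each of $n$ of these children, *reserve* one node with letter $y$ and one with letter $u$. Let $\mathcal Y$ and $\mathcal U$ be the unreserved nodes of the interval that carry $y$ and $u$, shifted by $-k_0$. For large $N$, Lemma 1 applies to these sets.

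*Step 2: an admissible move.* Choose a coordinate in which $y$ and $u$ differ, and exchange their entries in it. If this gives one letter $K+1$ active entries, that letter originally had an active entry that the other lacks. In that case exchange this entry too.

We obtain a vector $e$ such that $y+e$ and $u-e$ are letters. Moreover, one of the following holds:

- $Be=(u_i-y_i)b_i$ with $u_i\ne y_i$;
- $Be=u_ib_i-y_{i'}b_{i'}$ with $i\ne i'$ and $u_i,y_{i'}\ne0$.

*Step 3: the continuous adjustments.* Let $\mathcal C$ be the set of changes of $z$ obtained by varying the active magnitudes at the reserved nodes within $[\rho_1,\rho_2]$. It is convex, has bounded diameter and contains $0$. Since $y$ or $u$ has an active entry, Lemma 2 shows that $\mathcal C$ contains a ball of radius $ch^{n-1}$. Let $p_0$ be its center, and define

$$
\mathcal D=\Big\{\sum_{r<n}\phi_rA^rBe:\ |\phi_r|\le1\Big\}.
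$$

We claim that $\mathcal C+\mathcal D$ contains the ball of radius $ch^{n-1}$ about the origin. If $Be$ is a multiple of $b_i$, or if $u_i=y_{i'}$, this follows from Condition 1 and compactness.

In the remaining case $\{u_i,y_{i'}\}=\{\rho_1,\rho_2\}$. Take $u_i=\rho_2$, since the other choice only reverses the inequalities below. Suppose that the support functions of both $\mathcal C$ and $\mathcal D$ are at most $\tau$ at a unit vector $\lambda$.

Input $i$ can be decreased at the reserved $u$-nodes, so $\Gamma_i\ge-C\tau$ there. Input $i'$ can be increased at the reserved $y$-nodes, so $\Gamma_{i'}\le C\tau$ there. The Cayley–Hamilton theorem gives $|\rho_2\Gamma_i-\rho_1\Gamma_{i'}|\le C\tau$ on $[0,t_f]$, so also $\Gamma_i\le C\tau$ at the reserved $y$-nodes.

By continuity, $|\Gamma_i|\le C\tau$ at some point between the two nodes of each reserved pair. Lemma 2 yields $\tau\ge ch^{n-1}$, which proves the claim.

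For $\tau=ch^{n-1}$ with $c$ small, the claim gives $-\tau p_0=p_1+2p$ with $p_1\in\mathcal C$ and $2p\in\mathcal D$. Thus $-p=(p_1+\tau p_0)/2$. Since $\mathcal C$ is convex and contains $0$,

$$
\mathcal C\ \text{contains the ball of radius } c\theta h^{2n-2}\text{ about }-\theta p,\qquad 0<\theta\le1. \tag{4}
$$

*Step 4: a discrete move close to $\theta p$.* Take $\theta=h^{j-2n}$. Because $A$ is nonsingular, the Cayley–Hamilton theorem gives

$$
E^{-k_0}p=\sum_{r=j}^{j+n-1}\phi_rA^rBe,\qquad|\phi_r|\le C .
$$

For $j\le r<j+n$, let $m_r$ be a multiple of $q$ nearest to $\theta\phi_r\,r!\,h^{-r}$. Set the other coordinates of $m\in\mathbb Z^{J+1}$ to zero. Since $|m_r|=O(N^{3n})$ and $\ell^j\ge N^{4n}$, we have $\|m\|_\ell\le1$.

Lemma 1 supplies sets $\mathcal Y'$ and $\mathcal U'$. Add $e$ at the nodes of $\mathcal Y'$ and subtract it at those of $\mathcal U'$. The control stays admissible. By Taylor's theorem, $z$ changes by

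$$
z'-z=E^{k_0}\sum_{r=0}^J\frac{m_rh^r}{r!}A^rBe+O\big((\ell h)^{J+1}\big)=\theta p+O(h^j).
$$

The last equality uses $\ell h=O(N^{-\eta})$ and $\eta J\ge j$.

Since $h^j=\theta h^{2n}$, (4) shows that $z-z'$ is interior to $\mathcal C$ for large $N$. The reserved nodes are untouched, so $z'+\mathcal C\subseteq\mathcal R$. Hence $z$ is interior to $\mathcal R$. ∎

**Proof of Theorem 2.** Choose a real $a\ne0$ outside the spectrum of $A$. Augment the plant to the matrix $\operatorname{diag}(A,a)$ with input vectors $(b_i,i)$. The augmented matrix is nonsingular, and the augmented layouts form a compact normal family.

Among the admissible controls that attain a given $z\in\mathcal R$, choose one that maximizes the added coordinate. It ends on the boundary of the augmented reachable set. By Lemma 3 it has fewer than $N^{4\eta}$ switchings, and $\eta$ is arbitrarily small. ∎

**Proof of Theorem 1(b).** Apply Theorem 2 with exponent $\eta/2$. For large $N$, at most $(2^MN)^{N^{\eta/2}+1}\le2^{N^\eta}$ schedules need to be tested. For bounded $N$, test all schedules. ∎

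### 5.3 Plants with Zero and Nonzero Eigenvalues

Let the figure of Theorem 6 lie in $\{0,\dots,W-2\}^2$, where $W$ is polynomial in its size and exceeds a large constant. Give cell $(i,j)$ the exponent $i+Wj$, and let $Z(X)$ be the sum of the monomials of its cells. Put

$$
G=1+X+X^2,\qquad F_r=1+X^W+\dots+X^{(r-1)W},\qquad L=2W^2 .
$$

**Lemma 4.** If the figure can be tiled, then $Z=F_rP+GP'$ for polynomials $P,P'$ of degree below $L$, with coefficients in $\{0,1\}$ and disjoint supports.

Conversely, let $P,P'$ be integer Laurent polynomials whose coefficients at exponents below $L$ are nonnegative. If $F_rP+GP'$ agrees with $Z$ at all exponents below $L$, then the figure can be tiled.

**Proof.** For the first statement, let $P$ and $P'$ mark the first cells of the vertical and horizontal bars.

For the second, delete the terms of $P$ and $P'$ with exponent at least $L$. This does not affect the lower exponents. By nonnegativity, every remaining exponent occurs in $Z$ and so is below $W^2$. Hence $F_rP+GP'$ now has degree below $L$ and equals $Z$. This identity partitions the cells into bars. No horizontal bar wraps around, because column $W-1$ is empty. ∎

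**Lemma 5.** Let $a\ne0$ be an eigenvalue of $A$, and let $\alpha=e^{ah}$. For large $N$, every nonzero integer polynomial $P$ of degree at most $2N$, with coefficients bounded by 5 in modulus, satisfies $|P(\alpha)|\ge\exp(-N^6)$.

**Proof.** Apply Theorem 7 to $\beta=at_f/N$ and each root $\xi$ of $P$, with $D=O(N)$ and $H=O(\log N)$. Then multiply the bounds over the roots. ∎

**Proof of Theorem 1(c).**

*The nominal layout.* Choose a rational cyclic vector $d$, and nonzero rational vectors $g,\mu$ with $Ag=0$ and $\mu^{\mathsf T}A=0$. Let $\nu$ be a possibly complex left eigenvector for an eigenvalue $a\ne0$. Cyclicity gives $\mu^{\mathsf T}d\ne0$ and $\nu^{\mathsf T}d\ne0$. Since $n\ge2$, the vectors $d$ and $g$ are independent, so there is a $\lambda$ with

$$
\lambda^{\mathsf T}d=0,\qquad\lambda^{\mathsf T}e^{As}g=1\quad\text{for all }s. \tag{5}
$$

For a large rational $\chi$, set

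$$
b_1^0=\chi g+d,\qquad b_2^0=b_1^0+2d,\qquad b_3^0=b_1^0+3d.
$$

The controllability determinant of each $b_i^0$ is a polynomial in $\chi$ that is nonzero at $\chi=0$. Thus for large $\chi$ the layout $B^0$ is normal, and so are all nearby layouts. For large $\chi$, all its gains are also at least 2 on $[0,t_f]$, and the numbers $\mu^{\mathsf T}b_i^0$ are nonzero with a common sign. Rescale $\mu$ so that these numbers are positive integers and $\mu^{\mathsf T}d$ is an integer.

*The instance.* Let $F=F_2$, $N=L^3$, $x_0=w=0$ and $\varepsilon=2^{-N^7}$. We first use the real layout

$$
b_1=b_1^0,\qquad b_2=b_1+F(E)d,\qquad b_3=b_1+G(E)d. \tag{6}
$$

It is within $O(Wh)$ of $B^0$, so it is interior to $\mathcal B$ and its gains are at least 1. Also $\mu^{\mathsf T}b_i=\mu^{\mathsf T}b_i^0$.

Call a control *full* if one input has magnitude $\rho_2$ at every node. If the polynomials $P$ and $P'$ mark the nodes at which a full control uses inputs 2 and 3, then

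$$
z=\rho_2\Big(\sum_kE^kb_1+(FP+GP')(E)\,d\Big). \tag{7}
$$

At each node $k\ge L$, select an input whose gain $\Gamma_i(kh)$ is within $h^2$ of the largest. Let $P_*$ and $P_*'$ mark the selections of inputs 2 and 3. Define $z^*$ by (7), with $FP+GP'$ replaced by

$$
Z_*=Z+FP_*+GP_*'.
$$

If the figure can be tiled, Lemma 4 gives a full control that attains $z^*$.

*The converse.* Suppose that an admissible control has $z-z^*=O(N\varepsilon)$. Let it use input $i(k)$ with magnitude $t_k$ at node $k$, where an idle node has $i(k)=1$ and $t_k=0$. Define

$$
\Delta=\sum_k(\rho_2-t_k),\qquad \operatorname{loss}(z)=\rho_2\sum_k\max_i\Gamma_i(kh)-\lambda^{\mathsf T}z .
$$

The gains are at least 1, so $\Delta\le\operatorname{loss}(z)$. By (5), $\lambda^{\mathsf T}E^kd=O(Lh)$ for $k\le2L$. The nodes $k<L$ and the term $Z$ therefore contribute $O(L^2h)$ to $\operatorname{loss}(z^*)$. The other nodes contribute $O(Nh^2)$. Hence

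$$
\Delta=O(L^2h)=O(1/L). \tag{8}
$$

The integrator improves this bound to an exponentially small one. For some integer $m$,

$$
\mu^{\mathsf T}(z-z^*)=\rho_2m-\sum_k(\rho_2-t_k)\,\mu^{\mathsf T}b_{i(k)} . \tag{9}
$$

The sum lies between $\Delta$ and $C\Delta$. By (8) we must have $m=0$, and then (9) gives $\Delta=O(N\varepsilon)$.

Raising every $t_k$ to $\rho_2$ thus gives a full control that still has $z-z^*=O(N\varepsilon)$. Applying $\nu^{\mathsf T}$ to (7) yields

$$
(FP+GP'-Z_*)(\alpha)=O(N\varepsilon).
$$

By Lemma 5 this polynomial vanishes identically. By Lemma 4 the figure can be tiled.

*Rational data.* Round the layout (6) and the point $h\Phi z^*$ to within $\varepsilon^2$, which takes polynomial time. Let $\mathcal T$ be the cube of half-width $\varepsilon$ about the rounded point. Rounding changes each terminal state by $O(\varepsilon^2)$, and $\Phi^{-1}$ is bounded. Both implications therefore hold for the rounded instance. ∎

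**Proof of Theorem 1(d).** Let $d$, $\nu$, $N$ and $\varepsilon$ be as above. Take $b_1=F(E)d$ and $b_2=G(E)d$, which lie near the normal layout $[2d\ \ 3d]$. Every admissible control gives $z=\rho_2(FP+GP')(E)d$. Use the target $z^*=\rho_2Z(E)d$. Apply $\nu^{\mathsf T}$ and Lemmas 5 and 4, and round the data as before. ∎

**Remark 1.** Take $A=\operatorname{diag}(-1,-2)$, $K=1$, $\alpha=e^{-2h}$ and the input vectors $(1,1)$, $(1,1+F(\alpha))$ and $(1,1+G(\alpha))$. Their differences are not cyclic. Requiring the first state to be maximal forces $\Delta=O(N\varepsilon)$ directly, and the second state checks the tiling. Thus a nonsingular plant can be NP-complete without Condition 1.

**Remark 2.** The conclusion of Theorem 2 fails for the layout $B^0$ of part (c). Consider a full control that alternates inputs 1 and 2 on the nodes $k<c\sqrt N$ and maximizes the gain elsewhere. For small $c$, the arguments for (8) and (9) show that any control with the same $z$ is full. Since $e^{ah}$ is transcendental, the two controls coincide. This point therefore needs at least a constant times $\sqrt N$ switchings.

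## 6 Examples

### 6.1 A Two-State Plant

For plant (2) the layout is fixed, so the bars are encoded in the sampling period.

**Proof of Theorem 3.** Let $F=F_3$, $D=L^4$, $N=3D$ and $\varepsilon=2^{-N^4}$. We may assume that 3 divides $Z(1)$, since otherwise there is no tiling.

*The sampling period.* The polynomial $2X^DF-G$ is negative at $2^{-1/D}$ and positive at 1. Let $\alpha$ be a root between these points, approximated by bisection. Put $h=-\ln\alpha$ and $T=Nh$. Then

$$
2\alpha^D=G(\alpha)/F(\alpha)=1+O(W/D),\qquad Dh=\ln2+O(Wh). \tag{10}
$$

In particular, $T$ is close to $3\ln 2\in(2,3)$.

The number $1/\alpha$ is a root of the monic polynomial $X^{D+2W-2}G-2F$, whose constant term is $-2$. Exactly one of its irreducible factors has an even constant term. The product of the others has constant term $\pm1$ and divides $G$ modulo 2, so it has degree at most 2. It has no root $\xi\in(1,1.1)$, because $\xi\pm1/\xi$ is not an integer there.

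Hence $1/\alpha$ is an algebraic integer of degree between $D$ and $2D$. By Cauchy's root bound, its conjugates have modulus at most 3. Taking the field norm gives

$$
|P(\alpha)|\ge2^{-N^3} \tag{11}
$$

for every nonzero integer Laurent polynomial $P$ with exponents in $[-2L^3,2L^3]$ and coefficients bounded by 7 in modulus.

*The target.* For $\lambda=(1,2)$, all gains are at least 1, and

$$
\Gamma_2-\Gamma_1=1-2e^{-s},\qquad\Gamma_3-\Gamma_2=1-4e^{-s}.
$$

The largest gain $\Gamma_{\max}$ passes from input 1 to input 2 at $s=\ln2$, and to input 3 at $s=2\ln2$. Both crossings are transversal.

Let $\bar x$ be the terminal state of the full *baseline* control on the horizon $T$. This control uses input 1 for $k<D+L$, input 2 for $D+L\le k<2D+L$, and input 3 otherwise. Define

$$
x^*=\bar x+\rho_2h\,\Phi\begin{bmatrix}Z(1)/3\\-\alpha^DZ(\alpha)/F(\alpha)\end{bmatrix}.
$$

By (10), the baseline switches within $O(Lh)$ of the crossings, and $\lambda^{\mathsf T}(x^*-\bar x)=O(L^2h^2)$. Therefore

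$$
\lambda^{\mathsf T}x^*=\rho_2\int_0^T\Gamma_{\max}\,ds+O(L^2h^2). \tag{12}
$$

Center $\mathcal T$ at a rational point within $\varepsilon^2$ of $x^*$, and choose a rational $\bar t\in[T,T+\varepsilon]$.

Suppose that the input index of the baseline is increased at the nodes $D+k$ and $2D+k$ by the coefficients of $X^k$ in $P$ and $P'$, respectively. By (10), the terminal state changes by

$$
\rho_2h\,\Phi\begin{bmatrix}P(1)+P'(1)\\-\alpha^D(FP+GP')(\alpha)/F(\alpha)\end{bmatrix}. \tag{13}
$$

A tiling thus gives a control that reaches $x^*$ at time $T$.

*The converse.* Let a control with horizon $T'\le\bar t$ and period $h'=T'/N$ end within $O(\varepsilon)$ of $x^*$. With $\Delta$ as in Section 5.3,

$$
\lambda^{\mathsf T}x(T')\le\rho_2\int_0^{T'}\Gamma_{\max}\,ds-h'\Delta .
$$

Comparison with (12) gives $T-T'=O(L^2h^2)$ and $\Delta=O(L^2h)$.

The first states are $x_1^*=h\rho_2m$ and $x_1(T')=h'(\rho_2m'-\Delta')$. Here $m\in[N,4N]$ and $m'$ are integers, and $\Delta\le\Delta'\le3\Delta$. Hence

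$$
\rho_2(m'-m)=\Delta'+\rho_2m\,(T/T'-1)+O(N\varepsilon).
$$

The right side is $O(L^2h)$, so $m'=m$. Each of its first two terms is at least $-O(N\varepsilon)$, so both are $O(N\varepsilon)$. We may therefore make the control full and reset its horizon to $T$, at a terminal error of $O(N\varepsilon)$.

Using an input at distance at least $L^3h/2$ from the times at which its gain is largest lowers $\lambda^{\mathsf T}x(T)$ below $\rho_2\int_0^T\Gamma_{\max}$ by at least $cL^3h^2$. This is incompatible with (12). The control thus differs from the baseline as in (13), for Laurent polynomials $P,P'$ with exponents in $[-L^3,L^3]$. Their coefficients lie in $\{0,1\}$ below the exponent $L$, and in $\{0,-1\}$ from $L$ onward.

The second state gives $(FP+GP'-Z)(\alpha)=O(N^2\varepsilon)$. By (11) this polynomial vanishes identically, and Lemma 4 gives a tiling. ∎

### 6.2 Docking to a Rotating Station

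The docking dynamics of [1] describe a point mass with position $r$ and velocity $\dot r$ in a frame rotating about the $z$-axis. Take the rotation rate as the unit of frequency. The eigenvalues are $0$ and $\pm\mathrm i$, each with a single Jordan block, so Theorem 1(c) applies. Without rotation the matrix is nilpotent, and Theorem 1(a) applies.

Hardness persists for three thrusters of unequal strength that act only on the velocity. In the proof of Theorem 1(c), take

$$
g=(0,e_z),\qquad d=(0,e_x+e_z),\qquad\lambda=(0,e_z-e_x).
$$

These vectors satisfy (5), which is all that the proof needs from $Ag=0$. The left eigenvectors are

$$
\mu^{\mathsf T}x=\dot r_z,\qquad \nu^{\mathsf T}x=(\dot r_x+\mathrm i\dot r_y)+\mathrm i(r_x+\mathrm ir_y).
$$

They are nonzero on $d$, so $d$ is cyclic. They also form coordinates on the velocity subspace.

Choose $b_2$ and $b_3$ in that subspace, with the same values of $\mu$ and $\nu$ as in (6). The layout is again within $O(Wh)$ of $B^0$. Let the target polyhedron fix $\mu^{\mathsf T}z$ and $\nu^{\mathsf T}z$, up to the tolerance, at their values for $z^*$, and let it require $\operatorname{loss}(z)\le CL^2h$. A tiling meets these constraints when $C$ is large, and the converse argument uses only them. No claim is made about the particular twelve-thruster layout of [1].

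## 7 Future Work

Theorem 1(b) does not give polynomial time, and the threshold $N_0$ in its proof is far too large for onboard use. It is open whether a polylogarithmic number of switchings suffices. Theorem 1(c) exhibits a hard family for each matrix that it covers, but it does not classify the individual layouts. Pointing cones with nonempty interior and path constraints are not treated.

## 8 Conclusion

For normal semi-continuous inputs of fixed direction with $\rho_1<\rho_2$, the worst-case complexity of sampled steering to high precision is governed by the spectrum of the plant. Nilpotent plants admit a polynomial algorithm. Nonsingular plants need only $N^{o(1)}$ switchings and $2^{N^{o(1)}}$ linear programs. Every other matrix with a cyclic vector admits an NP-complete normal family, and minimum-time control is NP-hard for a single two-state plant. Unless $\mathrm P=\mathrm{NP}$, a lossless relaxation in continuous time therefore does not guarantee a polynomial-time solution of the sampled mixed-integer problem.
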